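# Complexity analysis of a randomized second-order algorithm for LCCO with a polynomial objective of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linearly constrained convex optimization (LCCO) over a bounded feasible set, when the objective is an arbitrary convex polynomial of fixed even degree $d\ge4$ in $n$ variables. The objective is known only through its value, gradient and Hessian at chosen points, which may be infeasible. We give a randomized algorithm that reaches accuracy $\epsilon$ with $n^{2/5-4/(5d)}\log(nV/\epsilon)$ evaluations, up to lower-order logarithmic factors, where $V$ bounds the variation of the objective. The exponent is $1/5$ for quartics and stays below $2/5$ in every degree. No self-concordance, scaled Lipschitz condition or decomposition of the objective is assumed. We also prove that, at inverse polynomial accuracy, every randomized method needs $\Omega(n^{1/3-1/d})$ evaluations. Deterministic methods need $\Omega(n)$.

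**Keywords** Linearly constrained convex optimization · Convex polynomials · Second-order methods · Randomized algorithms · Complexity of algorithms

**Mathematics Subject Classification** 90C25 · 90C60 · 68W20

## 1 Introduction

The subject of this paper is the linearly constrained convex optimization (LCCO) problem

$$(P)\qquad f^*=\min\{f(x):x\in K\},\qquad K=\{x\in\mathbf R^n: Ax=b,\ x\ge0\}.$$

A *query* at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. An *$\epsilon$-solution* is a point $x\in K$ with $f(x)\le f^*+\epsilon$.

For quadratic $f$, one query determines the objective, and short-step interior point methods take $O(\sqrt n\log\frac n\epsilon)$ iterations. Achache and Goutali [1] state the same bound, with one Hessian per iteration, for every twice continuously differentiable convex $f$. Their analysis does control the complementarity product $x^Tz$. However, their Newton step changes the dual residual by

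$$\nabla f(x)+\nabla^2f(x)\Delta x-\nabla f(x+\Delta x),$$

so beyond the quadratic case $x^Tz$ is in general not a duality gap. The usual remedies are the scaled Lipschitz condition [18] and compatibility with the barrier [15]. Both exclude even $f(x)=(x_1-1)^4$.

This leaves a basic question. Do about $\sqrt n$ queries per digit suffice for the first natural class beyond quadratics, the convex polynomials of fixed degree? We show that they do if the method is randomized, and that $\sqrt n$ is not the right order. Let the degree be at most a fixed even $d\ge4$, let $K$ be bounded, and allow queries outside $K$.

- Up to logarithmic factors, $n^{2/5-4/(5d)}$ queries per digit suffice with high probability (Theorem 3.1).
- For any fixed $\gamma>0$, it is also enough to use $n^\gamma$ Hessians and $n^{1/2-1/d}$ values and gradients per digit, again up to logarithmic factors (Corollary 3.1).
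- At inverse polynomial accuracy, every randomized method needs $\Omega(n^{1/3-1/d})$ queries (Theorem 4.1).

Randomization is essential. A known construction forces deterministic methods to make $\Omega(n)$ queries on convex quartics (Proposition 4.1). All these bounds count queries, not linear systems. Between queries, our algorithm computes eigendecompositions and solves convex quadratic programs with at most one additional ellipsoidal constraint.

For general convex polynomials, the best earlier high-accuracy bound that we know in this model is the $O(n)$ queries per digit of cutting-plane methods [12]. Slot, Steurer and Wiedmer [17] recently proved polynomial-time solvability through the ellipsoid method. Sublinear iteration bounds were known for objectives with explicit structure. Bullins [4] obtained the exponent $1/5$ when the quartic part is a given sum of fourth powers. For $\ell_d$-regression, the exponent $(d-2)/(3d-2)$ was obtained in [2, 8], which is smaller than ours when $d>4$. These methods use the individual summands, and a general convex polynomial has no such decomposition. The linear rate in [14] depends on a condition number of the quartic part. The dimension-free bounds in [5, 13] are polynomial in $1/\epsilon$.

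The main new tool is Lemma 3.3: the Hessian of a convex polynomial at a Gaussian point has spectral norm at most a polylogarithmic factor times that of its mean. It lets us approximate a sublevel set by an ellipsoid using few Hessians.

Several ideas are borrowed.

- The ellipsoid is modeled on Lewis's position [10] and on Gaussian variational approximation [16].
- The proof of Lemma 3.3 adapts the martingale and projection arguments of Eldan [6].
- The outer iteration is an accelerated proximal point method [7].
- The exponent $4/5$ in Lemma 3.8 is that of superfast second-order methods; see [5, 13].
- The lower bound combines the chain function of [3] with masking by Gaussian perturbations, a device also used by Dorn [5].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $H$, we put $H[h,h']=h^THh'$ and denote its positive part by $H_+$. The vector $g$ is standard Gaussian in $\mathbf R^n$, and $n\ge3$. The letters $C,c$ denote positive constants that depend only on $d$ and on the integer $N$ introduced below. They may change from line to line. In the parameters of the algorithm, $C$ is taken large enough and $c$ small enough.

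## 2 The randomized algorithm for LCCO

We work under three assumptions.

**Assumption 1** $f$ is a polynomial of degree at most $d$ and is convex on $\mathbf R^n$. The integer $d\ge4$ is even and fixed.

**Assumption 2** $K$ is compact. We are given $x^0\in K$ and numbers $\rho,V>0$ such that $\operatorname{diam}K\le\rho$ and $|f(x)-f(x^0)|\le V$ whenever $\|x-x^0\|\le\rho$.

**Assumption 3** Queries may be made anywhere in $\mathbf R^n$. Arithmetic, Gaussian sampling and the solution of auxiliary problems are exact.

The proofs apply to any compact convex set $K$. Under the interior point condition of [1], convexity gives $f(x)-f(x^0)\ge(z^0)^T(x-x^0)$ on $K$, with $z^0>0$. Adding the constraint $(z^0)^Tx\le(z^0)^Tx^0$ then makes $K$ compact and removes no optimal solution. We fix one optimal solution $x^*$.

Let $0<\epsilon\le V$, let $\delta\in(0,1)$ be the allowed failure probability, and fix an integer $N\ge1$. Put

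$$\ell=\lceil\log_2(n^{d/2}V/\epsilon)\rceil,\qquad p=2\lceil C\log(n\ell/\delta)\rceil,\qquad R^2=Cp^{3N+d}n^{1-2/d}.\tag{1}$$

### 2.1 The Gaussian scaling

Define

$$D_x(h)=f(x+h)-f(x)-\nabla f(x)^Th.$$

Given the current point $x$ and a bound $\Delta$ on $f(x)-f^*$, let

$$\varphi(h)=D_x(h)/\Delta,\qquad \psi(h)=\sum_{j=1}^d\varphi(jh/d).$$

Both are convex polynomials that vanish at $0$, and $0\le\varphi\le\psi\le d\varphi$. For an invertible matrix $L$, put

$$\|h\|_L=\|L^{-1}h\|,\qquad \mathcal E(L)=\mathbf E\,\psi(Lg),\qquad W(L)=L^T\,\mathbf E[\nabla^2\psi(Lg)]\,L.$$

An *estimate* of $W(L)$ is the matrix

$$\widehat W=\frac1m\sum_{j=1}^mL^T\nabla^2\psi(Lg_j)L,$$

formed with fresh independent copies $g_j$ of $g$. It costs $dm$ Hessians of $f$.

The following recursive procedure modifies $L$ until $W(L)$ is bounded. Its parameters are

$$J=\lceil\log_2(C_1n)\rceil,\quad \beta=\frac1{3J},\quad \eta=c\beta,\quad \nu=3n^{1/N},\quad m=\lceil Cp^{2d}\nu^2/\beta^2\rceil,$$

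where $C_1\ge6$ is fixed in Lemma 3.6.

```
Procedure Scale(i)
begin
  if i = N then return;
  θ := ν^i;  κ := C₁n;
  repeat
    call Scale(i+1);
    compute an estimate Ŵ of W(L);
    Q := spectral projection of Ŵ for the eigenvalues ≥ (1+2β)θ;
    if Q = 0 then return;
    if tr(QŴ) ≤ κ/2 then θ := (1+3β)θ and κ := κ/2
    else L := L(I − ηQ);
end
```

We call the update $L:=L(I-\eta Q)$ a *contraction*.

### 2.2 The proximal steps

The procedure *Halve* works in coordinates in which $\|\cdot\|_L$ is the Euclidean norm. Put

$$F=f/\Delta,\qquad \lambda=R^{-2/5},\qquad \tau=\frac1{R\sqrt\lambda},\qquad T=\lceil5/\tau\rceil,\qquad \xi=\frac1{4T}.$$

Start from $z_0=v_0=x$. For $t=0,\dots,T-1$, let

$$y_t=(1-\tau)z_t+\tau v_t,\qquad \Phi_t(z)=F(z)+\frac\lambda2\|z-y_t\|^2.$$

Find a point $z=z_{t+1}\in K$ that passes the test

$$\max_{w\in K}\Big\{\nabla\Phi_t(z)^T(z-w)-\frac{\xi\lambda}2\|w-z\|^2\Big\}\le\xi,\tag{2}$$

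and set $v_{t+1}=v_t+(z_{t+1}-y_t)/\tau$. The procedure returns the point $z_t$ with the smallest objective value.

To find $z_{t+1}$, we use steps of the form

$$z_+=\arg\min_{w\in K'}\Big\{\nabla\Phi_t(z)^T(w-z)+\frac12G[w-z,w-z]\Big\}.\tag{3}$$

The following trials are run in order, until the last iterate of one of them passes (2).

- *Local trials.* For $r=\sqrt\lambda,2\sqrt\lambda,4\sqrt\lambda,\dots$ with $r\le1$, take $G=C(\nabla^2F(y_t)+r^2I)$ and $K'=\{w\in K:\|w-y_t\|\le r\}$. If $K'$ is nonempty, make $\lceil Cr^2\lambda^{-1}\log 2R\rceil$ steps from $y_t$.
- *Last trial.* Take $G=CI$ and $K'=K$, and make $\lceil C\lambda^{-1}\log2R\rceil$ steps from $z_t$. Its result is always accepted.

### 2.3 Algorithm

```
Input
  An accuracy ε and a failure probability δ;
  the data x⁰, ρ, V of Assumption 2;
  an integer N (default N = 10);
begin
  x := x⁰;  Δ := n^(d/2) V;  L := ρI;
  while Δ > ε do
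  begin
    L := 2L;
    call Scale(0), with ψ defined by the current x and Δ;
    x := the point returned by Halve;
    Δ := Δ/2;
  end
end
```

**Fig. 1** Algorithm 2.3

## 3 Analysis of Algorithm 2.3

We often use two elementary facts about a polynomial $u$ of degree at most $j\le d$ in one variable:

$$\|u(t)\|+\|u'(t)\|+\|u''(t)\|\le C(1+|t|)^j\max_{[0,1]}\|u\|,\qquad \max_{[0,1]}|u|\le C\int_0^1(1-s)|u(s)|\,ds.\tag{4}$$

The first follows from Lagrange interpolation and holds for values in any normed space. The second, for real values, is the equivalence of norms in finite dimension.

Our first lemma collects the consequences for $D_x$.

**Lemma 3.1** *Let $x,y,h\in\mathbf R^n$, $t\in\mathbf R$ and $\Delta>0$.*

*(a) $\nabla^2f(x)[h,h]\le CD_x(h)$ and $D_x(th)\le C(1+|t|)^dD_x(h)$.*

*(b) Both $D_x(y+h)$ and $D_{x+y}(h)$ are at most $C(D_x(y)+D_x(h))$.*

*(c) If $D_x(h)\le\Delta$, then $\nabla^2f(x+y)[h,h]\le C\Delta(1+D_x(y)/\Delta)^{1-2/d}$.*

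*(d) If $x,y,y'\in K$ have objective values at most $f^*+\Delta$, then $D_x(y-y')\le C\Delta$.*

*Proof* (a) The polynomial $u(s)=\nabla^2f(x+sh)[h,h]$ is nonnegative, and $D_x(th)=\int_0^t(t-s)u(s)\,ds$. By (4), $u(s)\le C(1+|s|)^{d-2}D_x(h)$. Both claims follow.

(b) Convexity gives $2D_x(y+h)\le D_x(2y)+D_x(2h)$, so the first bound follows from (a). For the second, use

$$D_{x+y}(h)\le D_{x+y}(h)+D_{x+y}(-h)=D_x(y+h)+D_x(y-h)-2D_x(y).$$

(c) For $t\ge1$, parts (a) and (b) give

$$t^2\nabla^2f(x+y)[h,h]\le CD_{x+y}(th)\le C(D_x(y)+t^d\Delta).$$

Take $t^d=1+D_x(y)/\Delta$.

(d) Optimality of $x^*$ gives $D_{x^*}(w-x^*)\le f(w)-f^*\le\Delta$ for $w=x,y,y'$. Hence $D_{x^*}(y-y')\le C\Delta$ by (a) and (b). Another use of (b) moves the base point to $x$. □

The next two lemmas hold for any convex polynomial $\psi$ of degree at most $d$. In them, $W=\mathbf E\nabla^2\psi(g)$. They will later be applied to $h\mapsto\psi(Lh)$.

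**Lemma 3.2** *Let $Q$ be an orthogonal projection and $\omega(s)=\mathbf E\psi(g-sQg)$. Then $\omega$ is nonincreasing on $[0,1]$, and*

$$\omega'(0)=-\operatorname{tr}(QW),\qquad 0\le\omega''(s)\le C\operatorname{tr}(QW)\quad(0\le s\le1).\tag{5}$$

*Moreover, the matrix $M(h)=\mathbf E\,\partial_h\nabla^2\psi(g)$ satisfies*

$$\|M(h)\|_F^2\le C\log n\,\|W\|^2\|h\|^2.\tag{6}$$

*Proof* The function $\omega$ is a convex polynomial. Gaussian integration by parts gives the value of $\omega'(0)$. Since $Qg$ is centered and independent of $g-Qg$, we have $\omega'(1)=0$. Thus $\omega$ is nonincreasing on $[0,1]$ and $\int_0^1\omega''=\operatorname{tr}(QW)$. Now (4) gives (5).

Let $Q$ have rank $r$. By integration by parts and the Cauchy–Schwarz inequality for the positive semidefinite Hessian,

$$|\operatorname{tr}(QM(h))|=\big|\mathbf E\nabla^2\psi(g)[h,Qg]\big|\le\big(W[h,h]\,\omega''(0)\big)^{1/2}\le C\sqrt r\,\|W\|\,\|h\|.$$

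Choose for $Q$ the projection onto $r$ leading eigenvectors of $\pm M(h)$. It follows that the $r$-th largest eigenvalue of $\pm M(h)$ is at most $C\|W\|\|h\|/\sqrt r$. Summing the squares of the positive eigenvalues of both matrices proves (6). □

The following concentration estimate is the key to the algorithm. Positive semidefiniteness alone would not imply it: the matrix $gg^T$ has mean $I$ and norm about $n$.

**Lemma 3.3** *For every even integer $p\ge\log n$,*

$$\big(\mathbf E\operatorname{tr}[(\nabla^2\psi(g))^p]\big)^{1/p}\le Cp^{d-2}\|W\|.\tag{7}$$

*With probability at least $1-e^{-p}$, the average $\widehat W$ of $m$ independent copies of $\nabla^2\psi(g)$ satisfies*

$$\|\widehat W-W\|\le Cp^dm^{-1/2}\|W\|.\tag{8}$$

*Proof* For a random symmetric matrix $X$, write $|X|_p=(\mathbf E\operatorname{tr}X^p)^{1/p}$. This is a norm. Let $B_s$ be standard Brownian motion in $\mathbf R^n$, and put

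$$H_s=\mathbf E[\nabla^2\psi(B_1)\mid B_s],\qquad M_{a,s}=\mathbf E[\partial_a\nabla^2\psi(B_1)\mid B_s].$$

Then $H_s\succeq0$, $H_0=W$ and $dH_s=\sum_aM_{a,s}\,dB^a_s$. All entries are polynomials in $(s,B_s)$, so all moments are finite.

Fix $s\le1/2$ and apply (6) to the convex polynomial $y\mapsto\psi(B_s+\sqrt{1-s}\,y)$. Third derivatives are symmetric, so

$$\sum_a\|M_{a,s}h\|^2=\Big\|\sum_ah_aM_{a,s}\Big\|_F^2\le Cp\|H_s\|^2\|h\|^2.$$

That is, $\sum_aM_{a,s}^2\preceq Cp\|H_s\|^2I$.

For $H\succeq0$ and symmetric $M$, diagonalizing $H$ and applying the weighted arithmetic-geometric mean inequality gives

$$\sum_{i=0}^{p-2}\operatorname{tr}(H^iMH^{p-2-i}M)\le(p-1)\operatorname{tr}(H^{p-2}M^2).$$

Itô's formula and Hölder's inequality therefore yield

$$\frac d{ds}\mathbf E\operatorname{tr}H_s^p\le Cp^3\,\mathbf E\big[\|H_s\|^2\operatorname{tr}H_s^{p-2}\big]\le Cp^3n^{2/p}\,\mathbf E\operatorname{tr}H_s^p.$$

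Since $n^{1/p}\le e$, Gronwall's inequality gives $|H_s|_p\le C\|W\|$ for $0\le s\le p^{-2}$.

We extend this bound to $s=1$ by polynomial extrapolation. With $g'$ an independent copy of $g$, let

$$u(t)=\mathbf E_{g'}\nabla^2\psi\big(tg+\sqrt{1-t^2}\,g'\big).$$

Odd powers of $\sqrt{1-t^2}$ disappear in the expectation, so $u$ is a polynomial in $t$ of degree at most $d-2$. The random matrix $u(t)$ has the law of $H_{t^2}$. Thus $|u(t)|_p\le C\|W\|$ on $[0,1/p]$. By (4), $|u(1)|_p\le Cp^{d-2}\|W\|$, which is (7).

The matrix Khintchine inequality [11] states that, for fixed symmetric matrices $X_j$, independent random signs $\varepsilon_j$ and even $p$,

$$\Big|\sum_j\varepsilon_jX_j\Big|_p\le\sqrt p\,\Big(\operatorname{tr}\Big[\big(\textstyle\sum_jX_j^2\big)^{p/2}\Big]\Big)^{1/p}.$$

With symmetrization and the triangle inequality, it gives $|\widehat W-W|_p\le2\sqrt{p/m}\,|\nabla^2\psi(g)|_p$. Markov's inequality now proves (8). □

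We return to the function $\psi$ of Section 2.1. Gaussian hypercontractivity [9, Chapter 5] gives $(\mathbf E|u(g)|^p)^{1/p}\le Cp^{d/2}\mathbf E|u(g)|$ for every polynomial $u$ of degree at most $d$. Hence, with probability at least $1-e^{-p}$, the samples of an estimate satisfy

$$\frac1m\sum_j\psi(Lg_j)\le Cp^{d/2}\mathcal E(L).\tag{9}$$

Call an estimate *good* if (8) and (9) hold. Conditionally on the past, each estimate is good with probability at least $1-2e^{-p}$.

The next lemma shows what a bound on $W(L)$ achieves.

**Lemma 3.4** *One has $\mathcal E(L)\le\operatorname{tr}W(L)\le C\mathcal E(L)$. If $\|h\|_L\le1$, then $\varphi(h)\le C\|W(L)\|$.*

*Proof* By a change of variables, assume $L=I$. Integration by parts gives $\operatorname{tr}W=\mathbf E\nabla\psi(g)^Tg$. Convexity and Lemma 3.1(a) give

$$\psi(g)\le\nabla\psi(g)^Tg\le\psi(2g)\le C\psi(g),$$

and the first claim follows.

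For the second, it suffices to treat $\|h\|=1$. Write $g=\zeta h+g^\perp$ with $g^\perp\perp h$, and put

$$U(s,t)=\mathbf E\,\nabla^2\varphi(sg^\perp+th)[h,h].$$

This is a nonnegative polynomial of degree at most $d-2$, and

$$W[h,h]=\sum_{j=1}^d(j/d)^2\,\mathbf E\,|U(j/d,j\zeta/d)|.$$

The right side defines a norm on bivariate polynomials of degree at most $d-2$, because a nonzero one cannot vanish on $d$ distinct lines. Hence $U(0,t)\le C\|W\|$ on $[0,1]$. Finally, $\varphi(h)=\int_0^1(1-t)U(0,t)\,dt$. □

A contraction can increase some eigenvalues of $W$. The following lemma nevertheless limits the number of useful contractions.

**Lemma 3.5** *Let $\theta>0$. Suppose that $L_{t+1}=L_t(I-\eta Q_t)$ for $0\le t<q$, and that $W_t=W(L_t)$ satisfies*

$$\operatorname{tr}(Q_tW_t)\ge(1+\beta)\theta\operatorname{rank}Q_t.\tag{10}$$

*Then*

$$\sum_{t<q}\operatorname{tr}(Q_tW_t)\le\frac4{\eta\beta}\operatorname{tr}(W_0-\theta I)_+.$$

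*Proof* Denote the sum by $Z$. By (5),

$$\mathcal E(L_0)-\mathcal E(L_q)\ge\eta(1-C\eta)Z.$$

We have $L_q=L_0O$ with $\|O\|\le1$. So $L_qg$ has the law of $L_0Sg$, where $S=(OO^T)^{1/2}$ satisfies $0\prec S\preceq I$. Convexity and integration by parts give

$$\mathcal E(L_0)-\mathcal E(L_q)\le\operatorname{tr}(W_0(I-S))\le\operatorname{tr}(W_0-\theta I)_++\theta\operatorname{tr}(I-S).$$

By (10),

$$\theta\operatorname{tr}(I-S)\le-\theta\log\det S=-\theta\log(1-\eta)\sum_t\operatorname{rank}Q_t\le\frac{\eta(1+\eta)}{1+\beta}Z.$$

For $\eta=c\beta$ we have $1-C\eta-(1+\eta)/(1+\beta)\ge\beta/4$. Combining the three displays proves the lemma. □

We can now describe the effect of the scaling procedure.

**Lemma 3.6** *Let $\mathcal E(L)\le C_0n$, where $C_0$ depends only on $d$. For a suitable $C_1$, and as long as its estimates are good, Scale(0) stops after at most $C(\log n)^{3N}$ estimates. Its output $L'$ satisfies $\|W(L')\|\le6$ and*

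$$\|h\|_{L'}^2\le\|h\|_L^2+Cp^{3N+d}n^{1-2/d}\qquad\text{whenever }\varphi(h)\le1.\tag{11}$$

*Proof* By Lemma 3.2, contractions do not increase $\mathcal E$. By Lemma 3.4, we can therefore fix $C_1\ge6$ such that $\operatorname{tr}W\le C_1n$ throughout.

We prove the following by downward induction on $i$. A call of Scale($i$) makes at most $CJ^3$ passes through its own loop. It ends with $\|W\|\le C_1\nu^i$. All its contractions, including those in nested calls, satisfy (10) with $\nu^i$ in place of $\theta$.

For $i=N$ this holds because $\nu^N\ge n$. Let $i<N$. Each estimate follows a call of Scale($i+1$), so (8) and the choice of $m$ give

$$\|\widehat W-W\|\le\beta\nu^i\le\beta\theta.$$

An increase of $\theta$ requires $1\le\operatorname{tr}(Q\widehat W)\le\kappa/2$, and it halves $\kappa$. There are thus at most $J$ increases, and $\theta\le(1+1/J)^J\nu^i\le3\nu^i$.

Whenever $\theta$ and $\kappa$ are set, we have $\operatorname{tr}(W-\theta I)_+\le\kappa$. This is clear initially. At an increase it follows, in terms of the old values, from

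$$\operatorname{tr}(W-(1+3\beta)\theta I)_+\le\operatorname{tr}(\widehat W-(1+2\beta)\theta I)_+\le\operatorname{tr}(Q\widehat W)\le\kappa/2.$$

A contraction at level $i$ satisfies $\operatorname{tr}(QW)\ge\operatorname{tr}(Q\widehat W)-\beta\theta\operatorname{rank}Q$. This implies (10), and also $\operatorname{tr}(QW)\ge\frac12\operatorname{tr}(Q\widehat W)>\kappa/4$. Contractions in nested calls satisfy (10) as well, since $\nu^{i+1}\ge3\nu^i\ge\theta$.

By Lemma 3.5, at most $16/(\eta\beta)$ contractions occur at level $i$ for each value of $\theta$. The loop therefore ends after at most $CJ^3$ passes. At that time $Q=0$, so $\|W\|\le(1+3\beta)\theta\le6\nu^i$. This completes the induction and bounds the total number of estimates by $N(CJ^3)^N$.

It remains to prove (11). We may take $\eta\le1/4$. A contraction then increases $\|h\|_L^2$ by at most $\|QL^{-1}h\|^2$. Since $Q\preceq\widehat W$, Lemma 3.1(c), concavity and (9) give

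$$\|QL^{-1}h\|^2\le\frac1m\sum_j\nabla^2\psi(Lg_j)[h,h]\le\frac Cm\sum_j(1+\psi(Lg_j))^{1-2/d}\le Cp^{d/2}n^{1-2/d}.$$

There are at most $Cp^{3N}$ contractions, so (11) follows. □

We turn to Halve, in the coordinates of Section 2.2. Let $F^*=f^*/\Delta$ and

$$\mathcal S=\{z\in K:F(z)\le F^*+9\}.$$

The next two lemmas assume that

$$F(x)\le F^*+1,\qquad \operatorname{diam}\mathcal S\le R,\qquad \nabla^2F(z)\preceq C_2I\ \text{ if }\operatorname{dist}(z,\mathcal S)\le2,\tag{12}$$

where $C_2$ depends only on $d$.

**Lemma 3.7** *Assume (12) and $\Phi_t(z_t)\le F^*+9$. Let $\bar z_t$ minimize $\Phi_t$ on $K$. Then the trials find a point satisfying (2) after at most*

$$C\big(1+\|\bar z_t-y_t\|^2/\lambda\big)\log2R$$

*queries. The last trial succeeds whenever it is run.*

*Proof* Write $\Phi,\bar z,y$ for $\Phi_t,\bar z_t,y_t$. Every $z\in K$ with $\Phi(z)\le\Phi(z_t)$ lies in $\mathcal S$. In particular $\bar z\in\mathcal S$.

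*The test.* Let $z\in K$ satisfy $\Phi(z)-\Phi(\bar z)\le\varepsilon_0:=c\xi^2\lambda^2$. Then $\|z-\bar z\|^2\le2\varepsilon_0/\lambda\le1$. For $w\in K$, optimality of $\bar z$ and convexity give $\nabla\Phi(\bar z)^T(z-w)\le\varepsilon_0$. By (12),

$$\nabla\Phi(z)^T(z-w)\le\varepsilon_0+C\|z-\bar z\|\,\|z-w\|\le\varepsilon_0+\frac{C\varepsilon_0}{\xi\lambda^2}+\frac{\xi\lambda}2\|z-w\|^2.$$

So $z$ passes (2). Note that $\log(R^2/\varepsilon_0)\le C\log2R$.

*One step.* Suppose that $\bar z\in K'$, that $\nabla^2\Phi\preceq G$ on the segment $[z,z_+]$, and that $\nabla^2\Phi\succeq\mu G$ on $[z,\bar z]$. These bounds and the optimality condition of (3) give

$$\Phi(z_+)-\Phi(\bar z)+\tfrac12G[z_+-\bar z,z_+-\bar z]\le\tfrac{1-\mu}2\,G[z-\bar z,z-\bar z].\tag{13}$$

*The last trial.* Let $z\in K$ satisfy $\Phi(z)\le\Phi(z_t)$. The objective in (3) is nonpositive on $[z,z_+]$. Hence $\Phi\le\Phi(z)$ on any initial part of this segment on which $\nabla^2\Phi\preceq G$, and that part lies in $\mathcal S$. The Hessian bound holds within distance $2$ of $\mathcal S$, so by continuity the whole segment lies in $\mathcal S$. Thus (13) holds at every step with $\mu=c\lambda$. The initial distance to $\bar z$ is at most $R$, so the trial reaches accuracy $\varepsilon_0$.

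*A local trial with $\|\bar z-y\|\le r\le1$.* For unit vectors $u,h$, the polynomial $q(s)=\nabla^2F(y+su)[h,h]$ is nonnegative on $\mathbf R$ and at most $C_2$ on $[0,1]$. By (4), $|q''|\le C$ on $[-2,2]$. For $0\le s\le r$ we obtain

$$q(s)\le q(s)+q(-s)\le2q(0)+Cr^2,\qquad q(0)\le q(0)+q(2s)\le2q(s)+Cr^2.$$

Since $r^2\ge\lambda$, it follows that $c\lambda r^{-2}G\preceq\nabla^2\Phi\preceq G$ on the ball of radius $r$ about $y$. Also $G[y-\bar z,y-\bar z]\le C$. By (13), this trial reaches accuracy $\varepsilon_0$.

The costs of the local trials grow geometrically. If $\|\bar z-y\|\le1/2$, a trial with $r\le\max\{\sqrt\lambda,2\|\bar z-y\|\}$ succeeds. Otherwise, all trials together cost at most $C\lambda^{-1}\log2R$. Both cases give the stated bound. □

The distances in Lemma 3.7 are small on average, as the next proof shows.

**Lemma 3.8** *Under (12), Halve returns $z\in K$ with $F(z)\le F^*+1/2$. It makes at most $CR^{4/5}\log2R$ queries.*

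*Proof* By strong convexity, (2) implies that for all $w\in K$,

$$\Phi_t(z_{t+1})+\frac{(1-\xi)\lambda}2\|w-z_{t+1}\|^2\le\Phi_t(w)+\xi.\tag{14}$$

Put $E_t=F(z_t)-F^*$ and $U_t=E_t+\|v_t-x^*\|^2/(2R^2)$. Take $w=(1-\tau)z_t+\tau x^*$. Then $w-y_t=\tau(x^*-v_t)$ and $w-z_{t+1}=\tau(x^*-v_{t+1})$. Since $\lambda\tau^2=R^{-2}$, convexity and (14) give

$$(1-\xi)U_{t+1}+\tau E_t+\frac\lambda2\|z_{t+1}-y_t\|^2\le U_t+\xi.\tag{15}$$

We have $U_0\le3/2$. If the first $t$ steps satisfy (2), then (15) gives $U_t\le\frac43(\frac32+\frac14)<3$. Thus $z_t\in\mathcal S$ and $\|v_t-z_t\|\le(1+\sqrt6)R$, so

$$\Phi_t(z_t)-F^*\le3+\tfrac12(1+\sqrt6)^2<9.$$

By Lemma 3.7, the next step satisfies (2) as well. Hence all steps do. Summing (15) yields

$$\sum_{t<T}\Big(\tau E_t+\frac\lambda2\|z_{t+1}-y_t\|^2\Big)\le\frac32+\frac34+\frac14=\frac52.$$

As $\tau T\ge5$, some $E_t$ is at most $1/2$.

Taking $w=\bar z_t$ in (14) gives $\lambda\|\bar z_t-z_{t+1}\|^2\le4\xi$. Therefore $\sum_t\lambda\|\bar z_t-y_t\|^2\le12$. By Lemma 3.7, the number of queries is at most $C(T+\lambda^{-2})\log2R$. Both $T$ and $\lambda^{-2}$ are $O(R^{4/5})$. □

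**Theorem 3.1** *Let Assumptions 1–3 hold and let $N=10$. With probability at least $1-\delta$, Algorithm 2.3 returns an $\epsilon$-solution of (P) after at most*

$$C\,n^{\frac25-\frac4{5d}}\;\ell\,\log^{C}(n\ell/\delta)$$

*queries. Here $\ell=\lceil\log_2(n^{d/2}V/\epsilon)\rceil$, and $C$ depends only on $d$.*

*Proof* Suppose first that all estimates are good. Give the index $k=0,\dots,\ell-1$ to the objects of the $k$-th pass through the main loop. Let $L_k$ be the matrix after scaling, and put $L_{-1}=\rho I$ and $\mathcal S_{-1}=K$. We prove by induction that

$$f(x^k)-f^*\le\Delta_k,\qquad \|W(L_k)\|\le6,\qquad \|y-y'\|_{L_k}\le R\quad(y,y'\in\mathcal S_k).$$

The first statement holds for $k=0$ by Assumption 2.

We begin with the hypothesis of Lemma 3.6. For $\|h\|\le\rho$,

$$D_{x^0}(h)\le f(x^0+h)+f(x^0-h)-2f(x^0)\le2V.$$

Lemma 3.1(a) then gives $\mathbf E\psi_0(2\rho g)\le Cn^{-d/2}\,\mathbf E(1+\|g\|)^d\le C$. For $k\ge1$, Lemma 3.1(a), (b) and (d) give $\psi_k(2h)\le C(1+\psi_{k-1}(h))$, while $\mathbf E\psi_{k-1}(L_{k-1}g)\le6n$ by Lemma 3.4. In both cases $\mathbf E\psi_k(2L_{k-1}g)\le C_0n$, with $C_0$ depending only on $d$. Lemma 3.6 applies and gives $\|W(L_k)\|\le6$.

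If $y,y'\in\mathcal S_k\subset\mathcal S_{k-1}$, then $\varphi_k(y-y')\le C$ by Lemma 3.1(d). By convexity, (11) applies to $(y-y')/C$. We obtain

$$\|y-y'\|_{L_k}^2\le\tfrac14\|y-y'\|_{L_{k-1}}^2+Cp^{3N+d}n^{1-2/d}\le R^2,$$

by the choice of $R$ in (1).

By Lemma 3.4, $\varphi_k\le C$ on the unit ball of $\|\cdot\|_{L_k}$. Lemma 3.1(a), (b) and (d) then give $\varphi_k(z-x^k)\le C$ for every $z$ within distance $2$ of $\mathcal S_k$ in this norm. Now Lemma 3.1(c) gives the Hessian bound in (12). Lemma 3.8 yields $f(x^{k+1})-f^*\le\Delta_k/2$, which closes the induction. The final error is at most $\epsilon$.

One pass costs at most

$$Cp^C\big(n^{2/N}+n^{\frac25(1-\frac2d)}\big)$$

queries. For $N=10$ and $d\ge4$, the first term is no larger than the second.

Up to the first bad estimate, at most $C\ell(\log n)^{3N}$ estimates are made. By the choice of $p$, a bad one occurs with probability at most $\delta$. □

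Stopping the algorithm at this budget makes the query bound hold on every run. The same analysis gives a variant that needs very few Hessians.

**Corollary 3.1** *Let Assumptions 1–3 hold and fix $N\ge1$. With probability at least $1-\delta$, an $\epsilon$-solution can be found from $C\ell p^Cn^{2/N}$ Hessians and $C\ell p^Cn^{1/2-1/d}$ values and gradients.*

*Proof* In Halve, take $\lambda=1$, so that $\tau=1/R$, and run only the last trial. The proofs of Lemmas 3.7 and 3.8 show that the gap is still halved. Halve now uses $O(R\log2R)$ values and gradients, and no Hessians. The procedure Scale is unchanged. □

## 4 Lower bounds

Throughout this section,

$$K=\{x\in\mathbf R^n:x_1=1,\ \|x\|_\infty\le n\},\qquad x^0=v_0=e_1,\qquad \rho=2n^{3/2},$$

where $e_1$ is the first unit vector. A translation and slack variables put this box in the form (P), with at most $2n$ variables.

**Theorem 4.1** *Fix an even $d\ge4$. For all large $n$ there are $V$ and $\epsilon$, with $V/\epsilon\le Cn^{3d}$, for which the following holds. Suppose that a randomized method makes at most $q$ queries, and returns an $\epsilon$-solution with probability at least $1/2$ for every $f$ satisfying Assumptions 1 and 2. Then $q\ge cn^{1/3-1/d}$.*

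*Proof* Let $k=\lfloor cn^{1/3-1/d}\rfloor$, and suppose that the method makes $k-1$ queries. Extend its rules arbitrarily to replies that no admissible objective produces.

*The instance.* Let $v_1,\dots,v_k$ be independent $N(0,I/n)$ vectors, and put

$$A_i(x)=\big((v_{i-1}-v_i)^Tx\big)^d,\qquad S=\sum_{i=1}^kA_i.$$

The $d$-th powers of linear forms span the space of forms of degree $d$. We can therefore give this space a Euclidean norm $|\cdot|$ in which the random form $x\mapsto(g^Tx)^d$ has the identity as its second moment. Let $Z$ be a standard Gaussian element of this space, independent of the $v_i$. Define

$$f(x)=S(x)+\lambda\|x\|^d+\sigma Z(x),$$

$$\epsilon=\tfrac13\,2^{-d}k^{1-d},\qquad \lambda=\epsilon(4k)^{-d/2},\qquad \sigma=c\lambda/\sqrt n.$$

Let $M=\max_{\|x\|=1}|Z(x)|$. By (4), $\|\nabla Z\|$ and $\|\nabla^2Z\|$ are at most $CM$ on the unit ball. So $M$ is at most twice the maximum of $|Z|$ over a fixed net of $C^n$ unit vectors. At each of them, $Z(x)$ is centered Gaussian with variance $\mathbf E(g^Tx)^{2d}\le C$. Hence $M\le C\sqrt n$ with probability tending to one. On this event,

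$$|\sigma Z(x)|\le\tfrac12\lambda\|x\|^d,\qquad \|\sigma\nabla^2Z(x)\|\le\lambda\|x\|^{d-2}$$

for all $x$. Since $\nabla^2\|x\|^d\succeq d\|x\|^{d-2}I$, the function $f$ is then convex.

The Gram matrix $\Gamma$ of $v_0,\dots,v_k$ satisfies $\mathbf E\|\Gamma-I\|_F^2\le2(k+1)^2/n$. So $\|\Gamma-I\|\le1/2$ with probability tending to one. Call an instance *regular* if both events occur. Regular instances satisfy Assumption 2 with $V=Cn^{2d}$, and $\epsilon\ge cn^{-d}$.

*What success implies.* In a regular instance there is a point $\bar x$ with $v_i^T\bar x=1$ for $0\le i\le k$ and $\|\bar x\|^2\le4k$. It lies in $K$, so $f^*\le\frac32\epsilon$. An $\epsilon$-solution $\hat x$ therefore satisfies, by Jensen's inequality,

$$k^{1-d}(1-v_k^T\hat x)^d+\tfrac12\lambda\|\hat x\|^d\le f(\hat x)\le\tfrac52\epsilon.$$

Thus success implies the event

$$\mathcal B=\{\|\hat x\|\le3\sqrt k,\ \ v_k^T\hat x\ge1/2\}.$$

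*Comparison with a second experiment.* A query reveals at most $3n^2$ linear functionals of $f$. Given the earlier replies, reply $t$ is equivalent to $\Pi_tf$. Here $\Pi_t$ is an orthogonal projection of rank at most $3n^2$, orthogonal to its predecessors and determined by the past. Conditionally on the $v_i$, the random seed and the past, $\Pi_tf$ is Gaussian with mean $\Pi_t(S+\lambda\|\cdot\|^d)$ and covariance $\sigma^2\Pi_t$.

In the second experiment, replace $S$ in the mean of reply $t$ by

$$S_t=\sum_{i\le t}A_i+\sum_{i>t}\mathbf EA_i.$$

Then $\Pi_t$ is independent of $v_t,\dots,v_k$, and $\hat x$ is independent of $v_k$. By Chebyshev's inequality, $\mathcal B$ has probability at most $36k/n$ in this experiment.

For $i>t$, the vector $v_{i-1}-v_i$ has law $N(0,2I/n)$ and is independent of $\Pi_t$. By the choice of norm, $\mathbf E|\Pi_tA_i|^2\le3n^2(2/n)^d$. The forms $A_i$ and $A_j$ are independent when $|i-j|\ge2$, so

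$$\mathbf E|\Pi_t(S-S_t)|^2\le Ckn^{2-d}.$$

Consider the joint law of the seed, the $v_i$ and the replies. By the chain rule, its relative entropy in the second experiment with respect to the true one is

$$\frac1{2\sigma^2}\sum_t\mathbf E|\Pi_t(S-S_t)|^2\le Ck^{3d}n^{3-d}.$$

This is at most $1/32$ if the constant in $k$ is small. By Pinsker's inequality, $\mathcal B$ has true probability at most $1/8+36k/n$.

On the other hand, the assumed guarantee gives $\mathcal B$ true probability at least $1/2-o(1)$. This is a contradiction for large $n$. □

For deterministic methods, the resisting-oracle construction of [3, 12] gives a much larger bound. We include the short argument for comparison.

**Proposition 4.1** *A deterministic method that finds an $n^{-3}$-solution on $K$ for every convex quartic with $V\le Cn^8$ needs at least $\lfloor(n-1)/2\rfloor$ queries.*

*Proof* Put $k=\lfloor(n-1)/2\rfloor$. Suppose that the method makes $k-1$ queries, and treat its output as query $k$. At query $t$, choose a unit vector $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to the first $t$ query points. Let

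$$f(x)=\sum_{i=1}^k\big((v_{i-1}-v_i)^Tx\big)^4.$$

At query $t$, the terms with $i>t$ vanish together with their first two derivatives. The replies are therefore consistent with the final $f$.

The output $\hat x$ has $v_k^T\hat x=0$. If it is feasible, then $f(\hat x)\ge k^{-3}>n^{-3}$. But $f$ vanishes at the feasible point $v_0+\dots+v_k$. □

After multiplying this objective by $n^{-2}$, the center of the box is an admissible start for the algorithm of [1], with $\mu^0=1/2$. Hence the bound stated there, read as a bound for reaching accuracy $\epsilon$ in the objective, fails on convex quartics for every deterministic method that makes one query per iteration.

## 5 Conclusion

For convex polynomials of fixed even degree $d\ge4$ on a bounded feasible set, $n^{2/5-4/(5d)}$ second-order queries per digit suffice, up to logarithmic factors. This requires randomization, and our algorithm also queries infeasible points.

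Every randomized method needs a positive power of $n$, so already quartics differ from quadratics in this model. The two bounds do not match. The optimal exponent lies between $\frac13-\frac1d$ and $\frac25-\frac4{5d}$, and its exact value remains open. The constants and the powers of the logarithm depend on $d$ and have not been optimized, and no numerical performance is claimed.

## References

1. Achache, M., Goutali, M.: Complexity analysis and numerical implementation of a full-Newton step interior-point algorithm for LCCO. Numer. Algorithms **70**, 393–405 (2015)
2. Adil, D., Kyng, R., Peng, R., Sachdeva, S.: Iterative refinement for $\ell_p$-norm regression. In: Proceedings of SODA (2019)
3. Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Program. **178**, 327–360 (2019)
4. Bullins, B.: Fast minimization of structured convex quartics. arXiv:1812.10349 (2018)
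5. Dorn, Y.: Optimal oracle complexity of superfast convex methods. arXiv:2612.25554 (2026)
6. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23**, 532–569 (2013)
7. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)
8. Jambulapati, A., Liu, Y.P., Sidford, A.: Improved iteration complexities for overconstrained $p$-norm regression. In: Proceedings of STOC (2022)
9. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997)
10. Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. **63**, 207–212 (1978)
11. Mackey, L., Jordan, M.I., Chen, R.Y., Farrell, B., Tropp, J.A.: Matrix concentration inequalities via the method of exchangeable pairs. Ann. Probab. **42**, 906–945 (2014)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)
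13. Nesterov, Yu.: Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl. **191**, 1–30 (2021)
14. Nesterov, Yu.: Quartic regularity. arXiv:2201.04852 (2022)
15. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
16. Opper, M., Archambeau, C.: The variational Gaussian approximation revisited. Neural Comput. **21**, 786–792 (2009)
17. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
18. Zhu, J.: A path following algorithm for a class of convex programming problems. Z. Oper. Res. **36**, 359–377 (1992)
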